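\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\claim}[2]{\medskip\noindent{\bf Claim #1:} {\em #2}\par\smallskip\noindent{\bf Proof of Claim #1.} }

\title{The Exact Price of Stability of Public Goods Games\\ in Directed Networks with Constraints on Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study public goods games on directed graphs in which each buyer of an indivisible good shares it with $k$ out-neighbors, or with all of them if there are fewer. For games that have a pure Nash equilibrium, Deligkas, Gutin, Jones, Neary and Yeo placed the pure price of stability between $k$ and $k+\frac1{k+1}$, and conjectured that it is $k$. We prove the conjecture through a stronger inequality. If there are $n$ players, an optimal outcome has $b$ buyers, and a pure equilibrium exists, then some pure equilibrium has at most $n-\lceil (n-b)/k\rceil$ buyers. This also holds with individual capacities of at most $k$, and it is attained for all $k$, $n$ and $b$ with $2\le b\le n<(k+1)b$. For $k\ge3$, we turn any given pure equilibrium into one that satisfies the bound in polynomial time. For $k=2$, we obtain at most $(2+\varepsilon)b$ buyers for any fixed $\varepsilon>0$. For every $k\ge2$, approximating the best pure equilibrium within a factor $k-\varepsilon$ is NP-hard, even when a pure equilibrium is given.
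\end{abstract}

\section{Introduction}

Many goods are paid for by one person and used by several. A subscription covers a few additional users, and a car carries a few passengers. Everyone would rather be a guest than pay, and a person who does pay gains nothing from selecting guests with care. A stable outcome may therefore involve many more purchases than are needed. The \emph{price of stability} measures how much of this waste remains when the players coordinate on the best stable outcome.

We consider this question in the model of \citet{DGJNY}. The players are the vertices of a digraph. Each player either abstains, or buys the good and chooses $k$ out-neighbors to share it with (all of them, if there are fewer). The model combines the sharing capacities of \citet{GGHN} with the directed networks of \citet{LP} and \citet{PP}.

Deligkas et al.\ showed that pure Nash equilibria may fail to exist, and that deciding their existence is NP-complete for every $k\ge1$. Over the digraphs that have one, they proved that the pure price of anarchy is $k+1$ and that the pure price of stability satisfies
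\[
k\le \PoS_k\le k+\frac1{k+1}.
\]
Their Conjecture~1 states that $\PoS_k=k$, and they proved it for $k=1$. To the best of our knowledge, the bounds above have remained the best known for every $k\ge2$.

The difficulty is that a small change to an equilibrium can have distant effects. When a buyer is offered the good and stops buying, her guests may lose access. If they buy in turn, they must share, which may displace further buyers. In a digraph, such a cascade need not end in an equilibrium.

\subsection*{Our Contribution}

Our main result compares numbers of free riders. If a pure equilibrium exists, then some pure equilibrium has at least a $1/k$ fraction of the number of non-buyers in an optimal outcome (Thm.~\ref{thm:main}). In symbols, if $pn_k(D)$ and $b_k(D)$ count the buyers in a best pure equilibrium and in an optimal outcome on an $n$-vertex digraph $D$, then
\[
pn_k(D)\le n-\left\lceil\frac{n-b_k(D)}{k}\right\rceil .
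\]
The players may have different capacities, provided that none exceeds $k$. It follows that $\PoS_k=k$, and that $pn_k(D)\le k\,b_k(D)-1$ for $k\ge2$ (Cor.~\ref{cor:pos}). The proof uses an optimal outcome to steer many cascades through disjoint parts of the network, and shows by counting that one of them meets no obstacle.

We then determine the largest possible value of $pn_k(D)$ for every common capacity $k$, every $n$, and every value $b$ of $b_k(D)$ (Thm.~\ref{thm:exact}). It is $b$ when $b=1$ or $n=(k+1)b$, and it equals the bound above in all other cases.

Finally, we ask whether efficient equilibria can be found. Since existence is NP-complete, we assume that one pure equilibrium is given. For $k\ge3$, we compute in polynomial time a pure equilibrium that satisfies our bound, without knowing an optimal outcome (Thm.~\ref{thm:alg}). For $k=2$, our algorithmic guarantee is weaker: at most $(2+\varepsilon)b_2(D)$ buyers for any fixed $\varepsilon>0$ (Thm.~\ref{thm:two}). For every $k\ge2$, it is NP-hard to get within a factor $k-\varepsilon$ of $pn_k(D)$ (Thm.~\ref{thm:hard}). Thus, unless $\mathrm P=\mathrm{NP}$, the approximation threshold of this problem is exactly $k$ for every $k\ge2$.

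\subsection*{Further Related Work}

Public goods games on networks go back to \citet{BK}. \citet{GGHN} introduced individual sharing capacities in undirected networks, where pure equilibria always exist. If the network is undirected and $k$ is at least its maximum degree, then $pn_k/b_k$ is the ratio of the independent domination number to the domination number. See \citet{FOS} and \citet{BV} for bounds on this ratio. If the network is directed and $k$ is at least its maximum out-degree, then pure equilibria correspond to kernels. Deciding whether a kernel exists is NP-complete \citep{Ch}, and finding a smallest one is APX-hard in digraphs of bounded degree \citep{FHJ}.

The argument closest to ours is the upper bound proof of \citet{DGJNY}. They assign each non-buyer to one buyer who chooses her, and they exclude certain short exchanges in a best equilibrium. We use the same assignment and the same first exchange, but we follow its consequences to unbounded depth. This is in the spirit of alternating paths for matchings, which they use for $k=1$, and of the alternating trees of \citet{Hax}. One rule of our algorithm deletes the neighborhood of a set with few neighbors, an idea familiar from crown reductions \citep{CFJ}.

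\section{Model and preliminaries}

Let $D=(V,A)$ be a digraph with $n\ge1$ vertices and no loops or parallel arcs. Cycles of length two are allowed. We write $N^+(v)$ for the set of out-neighbors of $v$. Fix an integer $k\ge1$. Each player $v\in V$ has a capacity $\kappa(v)\in\{0,\dots,k\}$, and we put $k_v=\min\{\kappa(v),|N^+(v)|\}$. The capacities are \emph{uniform} if they all equal $k$, which is the model of \citet{DGJNY}. Our upper bounds allow arbitrary capacities up to $k$, and our lower bounds use uniform ones.

Player $v$ either abstains, or buys and selects a \emph{list} of exactly $k_v$ out-neighbors. A player is \emph{chosen} if she is on the list of a buyer. A buyer has cost $c\in(0,1)$. A non-buyer has cost $0$ if she is chosen and cost $1$ otherwise. In the latter case we call her \emph{exposed}.

A strategy profile is \emph{clean} if no buyer is chosen. Since a buyer's cost does not depend on her list, a profile is a pure Nash equilibrium if and only if it is clean and has no exposed player. From now on, ``equilibrium'' means pure Nash equilibrium.

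\subsection*{Questions of interest}

Let $b_k(D)$ be the minimum number of buyers in a profile with no exposed player. If an equilibrium exists, let $pn_k(D)$ be the minimum number of buyers in an equilibrium. We suppress $\kappa$ in this notation. The pure price of stability is
\[
\PoS_k=\sup_D\frac{pn_k(D)}{b_k(D)},
\]
where capacities are uniform and $D$ ranges over the digraphs that have an equilibrium. The case $k=1$ is known.

\begin{theorem}[{\citealp[Theorem~9]{DGJNY}}]\label{thm:one}
If all capacities equal $1$ and $D$ has an equilibrium, then $pn_1(D)=b_1(D)$.
\end{theorem}

\subsection*{Galaxies, sponsors and moves}

A \emph{star} in $D$ consists of a \emph{root}, one or more \emph{leaves}, and an arc of $D$ from the root to each leaf. A \emph{galaxy} is a possibly empty family of vertex-disjoint stars. It is \emph{feasible} if each root $v$ has at most $k_v$ leaves. We identify a star with its vertex set when convenient.

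\begin{lemma}\label{lem:galaxy}
Let $b=b_k(D)$.
\begin{enumerate}
\item[(a)] $D$ has a feasible galaxy with $n-b$ leaves, and $n\le(k+1)b$.
\item[(b)] If $b=1$ or $n=(k+1)b$, then $D$ has an equilibrium and $pn_k(D)=b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a profile with $b$ buyers and no exposed player. For each non-buyer, keep one arc from a buyer who chooses her. These arcs form a feasible galaxy with $n-b\le kb$ leaves, which proves (a). If $b=1$, the only buyer is not chosen. If $n=(k+1)b$, the $kb$ non-buyers fill all places on the lists, so again no buyer is chosen. In both cases the profile is an equilibrium.
\end{proof}

Whenever we start from an equilibrium, $S$ denotes its set of buyers, $X=V\setminus S$ its set of non-buyers, and $L(v)\subseteq X$ the list of $v\in S$. For each $x\in X$ we fix a \emph{sponsor} $\pi(x)\in S$ with $x\in L(\pi(x))$. The symbols $S$, $X$, $L$ and $\pi$ keep referring to the starting equilibrium while we modify the profile.

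All modifications have the following form. Let $v$ be a player who is currently not chosen, and let $Q\subseteq N^+(v)$ with $|Q|=k_v$. The \emph{move} $(v,Q)$ makes $v$ buy with list $Q$, makes every member of $Q$ abstain, and changes no other strategy. We say that $v$ makes the move. A move keeps a clean profile clean: the only possible new buyer is $v$, who remains unchosen, and all newly chosen players abstain. Note that in a clean profile every buyer and every exposed player is able to move.

\section{The efficiency of pure Nash equilibria}

We first prove the upper bound, and then construct digraphs that attain it.

\subsection*{The upper bound}

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $D$ be a digraph on $n$ vertices with capacities at most $k$. If $D$ has an equilibrium, then
\begin{equation}\label{eq:main}
pn_k(D)\le n-\left\lceil\frac{n-b_k(D)}{k}\right\rceil .
\end{equation}
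\end{theorem}

The theorem rests on the following lemma. Its bound on the number of moves will be used in Section~\ref{sec:complexity}.

\begin{lemma}\label{lem:exchange}
Let $k\ge2$, and consider an equilibrium for which $g=n-b_k(D)-k|X|$ is positive. Then a sequence of at most $1+|X|/g$ moves leads to an equilibrium with fewer buyers.
\end{lemma}

\begin{proof}
Fix a feasible galaxy $G$ with $n-b_k(D)=k|X|+g$ leaves. A star of $G$ is \emph{inner} if all its vertices are in $S$. A vertex $x\in X$ is \emph{good} if it belongs, as root or as leaf, to a star $T_x$ of $G$ that has exactly $k$ leaves and satisfies $T_x\cap X=\{x\}$. The other vertices of $X$ are \emph{bad}. Let $\beta$ be the number of bad vertices.

\claim{1}{The inner stars have at least $\beta+g$ leaves in total.}
The stars $T_x$ have $k(|X|-\beta)$ leaves in total. Any other star that meets $X$ contains $j\ge1$ bad vertices, and we check that it has at most $(k-1)j$ leaves. If $j=1$, it has at most $k-1$ leaves, since otherwise its only vertex in $X$ would be good. If $j\ge2$, it has at most $k\le2(k-1)$ leaves. So the stars that meet $X$ have at most
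\[
k(|X|-\beta)+(k-1)\beta=k|X|-\beta
\]
leaves, and the claim follows.

\medskip
We define an auxiliary digraph $F$ on $V$ with two kinds of arcs:
\begin{itemize}
\item an arc from $\pi(x)$ to $x$ for each $x\in X$ whose sponsor is not the root of an inner star;
\item arcs from each good vertex $x$ to the other $k$ vertices of $T_x$.
\end{itemize}
Arcs of the first kind end in $X$, and arcs of the second kind end in $S$. As the stars of $G$ are disjoint, every vertex has in-degree at most one in $F$.

Consider an inner star with root $r$. It has at most $k_r=|L(r)|$ leaves, so we can assign distinct vertices $y_z\in L(r)$ to its leaves $z$. The \emph{seeds} of a leaf $z$ are $z$ itself and, if $\pi(y_z)=r$, also $y_z$. The \emph{region} $R_z$ is the set of vertices reachable in $F$ from the seeds of $z$, including the seeds.

\claim{2}{Some leaf $z$ of an inner star has a region with no bad vertex and with $|R_z\cap X|\le|X|/g$.}
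Every seed has in-degree zero in $F$. Different leaves have different seeds, because a seed in $X$ determines its inner star through its sponsor, and the vertices $y_z$ assigned within one star are distinct. As all in-degrees in $F$ are at most one, no vertex is reachable from two different vertices of in-degree zero. Hence the regions are pairwise disjoint. By Claim~1, at least $g$ of them contain no bad vertex. One of these contains at most $|X|/g$ vertices of $X$, which proves the claim.

\medskip
Fix such a leaf $z$, let $r$ be the root of its star, and put $y=y_z$. We first make the move
\[
\bigl(r,\ (L(r)\setminus\{y\})\cup\{z\}\bigr).
\]
It is valid because $z\in S$ is not in $L(r)$, and it lowers the number of buyers by one. Then, as long as there is an exposed player $x$, we \emph{repair} $x$: the root of $T_x$ makes the move whose list is the set of leaves of $T_x$. The next claim shows, by induction on the number of repairs, that this is always possible.

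\claim{3}{Suppose that the vertices repaired so far are distinct vertices $x_1,\dots,x_j$ of $R_z\cap X$, where $j\ge0$, and that $x$ is now exposed. Then $x\in(R_z\cap X)\setminus\{x_1,\dots,x_j\}$. Moreover, repairing $x$ is a valid move and lowers the number of buyers by $k-1$.}
The star of $r$ and the stars $T_{x_1},\dots,T_{x_j}$ are distinct stars of $G$, and so they are disjoint. Only their roots have moved, each once, and only leaves have stopped buying. Thus every player who has moved still buys with the list from her move. In particular, $r$ buys, $z$ is chosen, and each vertex of each $T_{x_i}$ buys or is chosen. All other players have their original strategies. It follows that $x\in X\setminus\{x_1,\dots,x_j\}$.

Since $x$ is exposed, her sponsor no longer chooses her. There are three ways in which this can happen.
\begin{itemize}
\item $\pi(x)=r$ and $x=y$. Then $x$ is a seed of $z$.
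\item $\pi(x)=z$. Then $F$ has an arc from $z$ to $x$.
\item $\pi(x)\in T_{x_i}\setminus\{x_i\}$ for some $i$. Then $F$ has a path from $x_i$ through $\pi(x)$ to $x$.
\end{itemize}
In each case $x\in R_z$, and so $x$ is good. The star $T_x$ differs from the stars used so far, so its $k$ vertices in $S$ still buy. Its root $v$ is either $x$ or a buyer. As the profile is clean, $v$ is not chosen. Also $k_v=k$, because $G$ is feasible. So the repair is a valid move. It reduces the number of buyers in $T_x$ from $k$ to $1$ and changes no strategy outside $T_x$. This proves the claim.

\medskip
By Claim~3, the process stops after at most $|R_z\cap X|\le|X|/g$ repairs. The final profile is clean, has no exposed player, and has fewer than $|S|$ buyers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\ge2$. By Lemma~\ref{lem:exchange}, an equilibrium with $pn_k(D)$ buyers satisfies $k|X|\ge n-b_k(D)$. Since $|X|=n-pn_k(D)$ is an integer, this is \eqref{eq:main}.

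For $k=1$, delete the arcs leaving players of capacity zero and give these players capacity one. The game does not change, and \eqref{eq:main} follows from Theorem~\ref{thm:one}.
\end{proof}

\subsection*{Tightness and the price of stability}

By Lemma~\ref{lem:galaxy}, $b=b_k(D)$ always satisfies $1\le b\le n\le(k+1)b$. We now find the worst case for each such pair $(n,b)$.

\begin{theorem}\label{thm:exact}
Let the capacities be uniformly $k\ge1$, and let $1\le b\le n\le(k+1)b$. Among the $n$-vertex digraphs $D$ that have an equilibrium and satisfy $b_k(D)=b$, the maximum of $pn_k(D)$ is
\[
\begin{cases}
b & \text{if } b=1 \text{ or } n=(k+1)b,\\
n-\lceil (n-b)/k\rceil & \text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
In the first case, a disjoint union of $b$ stars with $n/b-1$ leaves each (a single vertex if $n=1$) shows that such digraphs exist, and Lemma~\ref{lem:galaxy}(b) gives the value. So assume that $b\ge2$ and $n<(k+1)b$. Put $m=n-b$ and $q=\lceil m/k\rceil\le b$. By Theorem~\ref{thm:main}, it suffices to construct $D$ with $b_k(D)=b$ and $pn_k(D)=n-q$. If $m=0$, take a digraph without arcs. Assume now that $m\ge1$.

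A \emph{chain} with $q$ blocks consists of vertices $x_1,\dots,x_q$ and disjoint nonempty sets $B_1,\dots,B_q$ of further vertices. It has all arcs from $x_i$ to $B_i$ for $i\le q$, and all arcs from $B_i$ to $x_{i+1}$ for $i<q$. Take the chain with $|B_1|=m-k(q-1)\in\{1,\dots,k\}$ and $|B_i|=k$ for $i\ge2$. It has $m+q$ vertices.

We extend the chain in one of two ways. In both, all out-degrees are at most $k$, so every buyer chooses all her out-neighbors. A set $S$ is then the set of buyers of an equilibrium if and only if
\begin{equation}\label{eq:kernel}
v\in S\iff\text{no in-neighbor of $v$ is in $S$}\qquad\text{for all } v\in V.
\end{equation}
Also, in both, $x_i$ is the only in-neighbor of the vertices of $B_i$. Hence a profile with no exposed player has a buyer in each set $\{x_i\}\cup B_i$.

\smallskip\noindent{\bf Case 1:} $q<b$. Add $b-q$ new vertices, and an arc from one of them to $x_1$. The digraph has $n$ vertices. The new vertices have no in-neighbors, so $b_k(D)\ge(b-q)+q=b$. Equality is reached when the new vertices and $x_1,\dots,x_q$ buy. Condition \eqref{eq:kernel} forces the new vertices into $S$, and then gives $x_1\notin S$, $B_1\subseteq S$, $x_2\notin S$, and so on. Its unique solution is $V\setminus\{x_1,\dots,x_q\}$, so $pn_k(D)=n-q$.

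\smallskip\noindent{\bf Case 2:} $q=b$. The chain has $n$ vertices, and $|B_1|\le k-1$ because $m<kb$. Add all arcs from $B_q$ to $x_1$, and the arc from $x_1$ to $x_2$. Letting $x_1,\dots,x_q$ buy shows that $b_k(D)=b$. If $S$ satisfies \eqref{eq:kernel}, then $x_1\in S$ or $B_1\subseteq S$, and either way $x_2\notin S$. Going around the cycle from $x_2$, we obtain $B_2\subseteq S,\dots,B_q\subseteq S$, then $x_1\notin S$ and $B_1\subseteq S$. Hence $S=B_1\cup\dots\cup B_q$. This set does satisfy \eqref{eq:kernel}, so $pn_k(D)=n-q$.
\end{proof}

We can now confirm the conjecture of \citet{DGJNY}.

\begin{corollary}\label{cor:pos}
For every $k\ge1$, we have $\PoS_k=k$. If $k\ge2$, all capacities are at most $k$, and $D$ has an equilibrium, then
\[
pn_k(D)\le k\,b_k(D)-1 .
\]
For all $k,b\ge2$, equality holds for some strongly connected digraph with uniform capacities and $b_k(D)=b$.
\end{corollary}

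\begin{proof}
The case $k=1$ is Theorem~\ref{thm:one}. Let $k\ge2$ and $b=b_k(D)$. If $n=(k+1)b$, then $pn_k(D)=b\le kb-1$ by Lemma~\ref{lem:galaxy}(b). Otherwise $n<(k+1)b$, and Theorem~\ref{thm:main} gives
\[
pn_k(D)\le\frac{(k-1)n+b}{k}<\frac{(k^2-1)b+b}{k}=kb .
\]
For $b\ge2$ and $n=(k+1)b-1$, Case~2 above yields a strongly connected digraph with $pn_k(D)=kb-1$. Letting $b$ grow shows that the supremum of the ratios is $k$.
\end{proof}

\section{The complexity of finding efficient equilibria}\label{sec:complexity}

In this section the input consists of a digraph, its capacities and an equilibrium. The task is to find an equilibrium with few buyers. Returning the input guarantees only the factor $k+1$ of the price of anarchy. The proof of Lemma~\ref{lem:exchange} does better, but it is guided by an optimal outcome, which is not part of the input. We remove this dependence, first for $k\ge3$ and then, with a small loss, for $k=2$.

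\subsection*{Efficient equilibria when $k\ge3$}

We use Hall's theorem \citep{Hall}: one side of a bipartite graph can be matched into the other if and only if each of its subsets $Y$ has at least $|Y|$ neighbors.

\begin{theorem}\label{thm:alg}
Given $k\ge3$, a digraph $D$ on $n$ vertices with capacities at most $k$, and an equilibrium, we can compute an equilibrium with at most $n-\lceil(n-b_k(D))/k\rceil\le k\,b_k(D)$ buyers in polynomial time. The degree of the polynomial does not depend on $k$.
\end{theorem}

\begin{proof}
We show how to find an equilibrium with fewer buyers whenever $k|X|<n-b_k(D)$. The idea is to compute a set $U$ of buyers who can safely be displaced.

For $U\subseteq S$, write $N_U(v)=N^+(v)\cap U$ and $N_U(Y)=\bigcup_{x\in Y}N_U(x)$, and let $X_U=\{x\in X: N_U(x)\neq\emptyset\}$. A vertex $x\in X$ is \emph{$U$-flexible} if $k_x=k$ and $|N_U(x)|\ge k$. A set $Y\subseteq X_U$ is \emph{$U$-crowded} if it is nonempty and $|N_U(Y)|\le|Y|$. We call $U$ a \emph{reserve} if
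\begin{itemize}
\item[(R1)] every $x\in X$ with $\pi(x)\in U$ is $U$-flexible, and
\item[(R2)] there is no $U$-crowded set.
\end{itemize}
To \emph{peel} a set $U_0\subseteq S$, start with $U=U_0$ and apply the following rules, in any order, until neither applies.
\begin{itemize}
\item[(P1)] If $x\in X$ is not $U$-flexible and $\pi(x)\in U$, delete $\pi(x)$ from $U$.
\item[(P2)] If $Y$ is an inclusion-minimal $U$-crowded set, delete $N_U(Y)$ from $U$.
\end{itemize}

\claim{1}{Peeling $U_0$ takes polynomial time. The result is a reserve that contains every reserve $W\subseteq U_0$.}
Each step deletes at least one vertex, and the final set satisfies (R1) and (R2). By Hall's theorem, a set $Z\subseteq X_U$ contains a $U$-crowded set if and only if, for some $u\in U$, it cannot be matched into $U\setminus\{u\}$ along arcs leaving $Z$. This can be tested in polynomial time. If $X_U$ contains a crowded set, we discard its elements one at a time for as long as this property can be preserved. What remains is a minimal crowded set. So (P2) can be carried out in polynomial time.

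Now let $W\subseteq U$ be a reserve. We show that a step deletes no vertex of $W$. For (P1), if $\pi(x)\in W$, then $x$ is $W$-flexible and hence $U$-flexible, so the rule does not apply to $x$. For (P2), put $Y_1=Y\cap X_W$ and $Y_2=Y\setminus Y_1$, and suppose that $Y_1\ne\emptyset$. Then $|N_W(Y_1)|>|Y_1|$ by (R2), and $|N_U(Y_2)|\ge|Y_2|$ because $Y_2$ is a proper subset of the minimal set $Y$. The set $N_U(Y_2)$ is disjoint from $W$. Therefore
\[
|N_U(Y)|\ge|N_W(Y_1)|+|N_U(Y_2)|>|Y|,
\]
a contradiction. So $Y_1=\emptyset$, which means that $N_U(Y)\cap W=\emptyset$. This proves the claim.

\medskip
An \emph{opening} for $U$ is a triple $(r,z,y)$ with $r\in S\setminus U$, $z\in N_U(r)$ and $y\in L(r)$, such that $\pi(y)\ne r$ or $y$ is $U$-flexible.

\claim{2}{Given a reserve $U$ and an opening $(r,z,y)$ for it, we can compute an equilibrium with fewer buyers in polynomial time.}
By (R2) and Hall's theorem, there is an injection $\mu:X_U\to U\setminus\{z\}$ with $\mu(x)\in N_U(x)$ for all $x$. We find it by bipartite matching. Make the move $(r,(L(r)\setminus\{y\})\cup\{z\})$. Then, as long as there is an exposed player $x$, make a move $(x,Q)$, where $Q$ is a $k$-element subset of $N_U(x)$ that contains $\mu(x)$.

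We show by induction that every exposed player is a $U$-flexible vertex of $X$ that has not yet moved, so that her move exists and is valid. So far, moves have been made by $r$ and by distinct vertices of $X$, none of which is in $U$. Only vertices of $U$ have stopped buying. Hence each player who has moved still buys with the list from her move, and each player who has stopped buying is still chosen. An exposed player $x$ is therefore a vertex of $X$ that has not moved. Her sponsor no longer chooses her, so either $\pi(x)\in U$, or $\pi(x)=r$ and $x=y$. She is $U$-flexible by (R1) in the first case, and by the definition of an opening in the second.

Thus the process reaches an equilibrium after at most $1+|X|$ moves. Let $Z\subseteq X$ be the set of new buyers. The $|Z|+1$ vertices of $\mu(Z)\cup\{z\}\subseteq S$ no longer buy, so the number of buyers has decreased. This proves the claim.

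\claim{3}{If $k|X|<n-b_k(D)$, then some reserve has an opening.}
Let $G$ be a feasible galaxy with $n-b_k(D)$ leaves. Let $U_0$ consist of the vertices of $S$ that are not roots of $G$, and let $U$ be the reserve obtained by peeling $U_0$. Give $k$ tokens to each vertex of $X$, and redistribute them as follows.
\begin{itemize}
\item Each $x\in X$ that is not $U$-flexible, for the final set $U$, passes one token to $\pi(x)$.
\item For each application of (P2), to a set $Y$ say, every deleted vertex receives one token from a different member of $Y$. This is possible because at most $|Y|$ vertices are deleted.
\end{itemize}
After an application of (P2), the members of $Y$ have no out-neighbor in the current set. So each vertex of $X$ takes part in (P2) at most once, and keeps at least $k-2\ge1$ tokens. Each vertex of $U_0\setminus U$ also holds a token. For (P2) this is immediate. For (P1) it holds because a vertex that is not flexible stays so when the set shrinks. Consequently, every leaf of $G$ outside $U$ holds a token.

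For a root $v$ of $G$, let $\ell(v)$ be the number of its leaves in $U$. There are fewer tokens than leaves, so some root $r$ holds fewer than $\ell(r)$ tokens. Suppose that $r\in X$.
\begin{itemize}
\item If $r$ took part in (P2), then $\ell(r)=0$.
\item If not, and $r$ is $U$-flexible, then $r$ holds $k\ge\ell(r)$ tokens.
\item Otherwise $r$ holds $k-1$ tokens, and $\ell(r)\le\min\{k_r,|N_U(r)|\}\le k-1$.
\end{itemize}
Each case contradicts the choice of $r$. So $r\in S$, and $r\notin U$ because $r$ is a root. Since $\ell(r)\ge1$, there is a vertex $z\in N_U(r)$. Since $r$ holds fewer than $\ell(r)\le|L(r)|$ tokens, some $y\in L(r)$ passed no token to $r$. Hence $\pi(y)\ne r$ or $y$ is $U$-flexible, and $(r,z,y)$ is an opening for $U$. This proves the claim.

\medskip
We can now state the algorithm. Fix sponsors for the current equilibrium. For each $r\in S$, peel $S\setminus\{r\}$ to obtain a reserve $U_r$, and check whether $U_r$ has an opening. If an opening is found, apply Claim~2 and repeat with the new equilibrium. Otherwise, return the current equilibrium. There are at most $n$ rounds, and each takes polynomial time.

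Suppose that the returned equilibrium has $k|X|<n-b_k(D)$. By Claim~3, some reserve $U$ has an opening $(r,z,y)$. By Claim~1, $U\subseteq U_r\subseteq S\setminus\{r\}$. Then $(r,z,y)$ is also an opening for $U_r$, and the algorithm would not have stopped. Thus $|X|\ge\lceil(n-b_k(D))/k\rceil$, as required. Finally, $n-(n-b_k(D))/k\le k\,b_k(D)$ because $n\le(k+1)b_k(D)$.
\end{proof}

\subsection*{Efficient equilibria when $k=2$}

When $k=2$, a vertex of $X$ may be left without a token in the proof above. We use local search instead.

\begin{theorem}\label{thm:two}
Let $0<\varepsilon\le1$. Given a digraph $D$ on $n$ vertices with capacities at most $2$ and an equilibrium, we can compute an equilibrium with at most $(2+\varepsilon)b_2(D)$ buyers in time $n^{O(1/\varepsilon)}$.
\end{theorem}

\begin{proof}
Let $t=\lceil1/\varepsilon\rceil$. Try all sequences of at most $t+1$ moves from the current equilibrium. If one of them ends in an equilibrium with fewer buyers, adopt that equilibrium and repeat. Otherwise stop. There are at most $n$ rounds and $O(n^3)$ options for each move, which gives the running time.

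For the final equilibrium, put $b=b_2(D)$ and $g=n-b-2|X|$. If $g>0$, then Lemma~\ref{lem:exchange} implies that $|X|/g>t$, and we also have $|X|<(n-b)/2\le b$. So $g\le\varepsilon b$ in all cases. As $n\le3b$, we obtain $|S|=(n+b+g)/2\le(2+\varepsilon)b$.
\end{proof}

\subsection*{Hardness of approximation when $k\ge2$}

Since $b_k(D)\le pn_k(D)$, Theorems~\ref{thm:alg} and~\ref{thm:two} approximate the best equilibrium within factors $k$ and $2+\varepsilon$, respectively. No constant below $k$ is achievable unless $\mathrm P=\mathrm{NP}$. To show this, we attach a chain to a Boolean circuit. The encoding of truth assignments by kernels is standard and goes back to \citet{Ch}.

\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and $0<\varepsilon\le k-1$. Given a digraph $D$ with uniform capacities and an equilibrium, it is NP-hard to find an equilibrium with at most $(k-\varepsilon)pn_k(D)$ buyers. This holds even if all out-degrees are at most $k$.
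\end{theorem}

\begin{proof}
We reduce from satisfiability. Given a formula $\varphi$, build in polynomial time an acyclic circuit that computes $\neg\varphi$ from NOR gates with one or two inputs. By copying values through trees of double negations, we may assume that each variable feeds at most one gate, each gate feeds at most two gates, and the output gate $r$ feeds none. View the circuit as a digraph. For each variable $a$, add a new vertex $a'$ and the arcs $aa'$ and $a'a$. Let $M$ be the number of vertices so far.

Put $q=\lfloor kM/\varepsilon\rfloor+1$. Add a chain with $q$ blocks of size $k$, as defined in the proof of Theorem~\ref{thm:exact}, and an arc from $r$ to its first vertex $x_1$. All out-degrees in the resulting digraph $D$ are at most $k$, so its equilibria are described by \eqref{eq:kernel}.

For a variable $a$, condition \eqref{eq:kernel} says that exactly one of $a$ and $a'$ buys. For a gate, it says that the gate is evaluated correctly, where buying means true. Thus each truth assignment extends to exactly one equilibrium, and every equilibrium arises in this way. We supply the equilibrium of the all-false assignment as part of the input.

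If an assignment satisfies $\varphi$, then $r$ abstains, the buyers in the chain are $x_1,\dots,x_q$, and there are at most $q+M$ buyers in total. Otherwise $r$ buys, and so do all $kq$ vertices of the blocks. Our choice of $q$ gives $(k-\varepsilon)(q+M)<kq$. Hence an equilibrium with at most $(k-\varepsilon)pn_k(D)$ buyers has fewer than $kq$ buyers if and only if $\varphi$ is satisfiable.
\end{proof}

\section{Discussion}

For directed networks that have a pure equilibrium, we have shown that the pure price of stability equals the sharing capacity $k$, and we have found the exact worst case for every number of players and every optimal number of buyers. For $k\ge2$, the same constant is the threshold for approximating the best equilibrium from a given one, unless $\mathrm P=\mathrm{NP}$.

Two questions remain. First, for $k=2$ an equilibrium satisfying \eqref{eq:main} exists whenever any equilibrium does, but we do not know whether it can be computed from a given equilibrium in polynomial time. Second, our upper bounds apply to the undirected model of \citet{GGHN}, by replacing each edge with two opposite arcs, while our extremal examples depend on the direction of the arcs. It would be interesting to determine the exact price of stability in undirected networks.

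\end{document}
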